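# Persistent Surveillance with an Unknown Recall Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrols a cycle of stations with unknown Poisson rates and should hold a large, balanced record of events whenever it is recalled. We determine the cost of not knowing the recall time. Let $D$ be the travel time per cycle and let $p_i$ be the normalized reciprocal rates. The optimal regret over horizons up to $T$ is asymptotically $\sqrt{D\Gamma T}\,\big(2-(1+o(1))/\log^2T\big)$. Here $\Gamma=1-\sum_i p_i^2$ if the recall may react to the robot. Otherwise $\Gamma$ is the minimum of $\sum_i p_i(1-s_i)^2$ over probability vectors $s$. The lower bounds allow the robot to know the rates, and our algorithm matches both terms without them. We also show that forcing posterior variances to contract in every cycle causes linear regret, and we compute the best efficiency that can be guaranteed under this constraint.

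**Keywords:** persistent monitoring, anytime algorithms, max-min fairness, sensor scheduling, regret

## 1 Introduction

A surveillance mission may be ended by weather, a fault, or a more urgent task. The robot must then return with whatever it has recorded. If the purpose is to compare several locations, the value of that record is limited by the location with the fewest observations.

Baykal, Rosman, Kotowick, Donahue and Rus [1] study a robot that follows a fixed cycle and chooses how long to listen at each station. Their idealized problem leaves both the rates and the mission length unknown. They replace it by a per-cycle problem, in which each cycle balances the expected counts and satisfies an *uncertainty constraint* that shrinks the posterior variances.

We ask how good the record can be kept *at all times*, including in the middle of a cycle. Short cycles waste time on travel, while long cycles leave some stations far behind. With regret measured as lost monitoring time, the answer is

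$$\min_{\text{policies}}\ \limsup_{T\to\infty}\ (\log T)^2\left(\frac{R(T)}{\sqrt{D\Gamma T}}-2\right)=-1. \tag{1}$$

Our contributions are:

1. Lower bounds for both reactive and prearranged recall, valid for every rate vector and every randomized policy (Theorem 1).
2. An algorithm that attains (1) for all rate vectors simultaneously, planning only once per cycle (Theorem 2).
3. The exact efficiency that can be guaranteed under the uncertainty constraint (Theorem 3).

### 1.1 Related Work

Yu, Karaman and Rus [2] introduced balanced monitoring with known rates. They showed that balanced periodic policies divide their listening time in proportion to the reciprocal rates. The guarantees of [1] concern individual cycles. A sequel [3] proves long-run average optimality for time-varying rates.

Maximizing the smallest cumulative reward is an instance of bandits with concave rewards [4]. Harada, Ito and Sumita [5] obtain regret of order $\sqrt T$, up to logarithms, for max-min allocation with a known horizon and no travel. The closest work is by Cheung [6], who studies anytime regret for concave objectives in Markov decision processes. He identifies the conflict between travel and balance, and his example already forces cumulative regret of order $\sqrt T$. The exponent in (1) is therefore not new. To our knowledge, the constants, the second-order term, and their attainability with unknown rates are new.

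Our offsets for reactive recall are those that Homer [7] used to stagger inventory deliveries. Lemma 1 is a stopping-time relative of the peak-inventory bounds in [8, 9]. Cycles that lengthen by a fixed amount, without offsets, appear as a baseline in [1]. The geometric schedules in Theorem 3 follow those used for interruptible algorithms [10]. Lemma 3 adapts the Riccati proof of Kneser's oscillation criterion [11], and a similar inverse-square-logarithmic correction occurs in searching on bounded rays [12].

## 2 Problem Definition

There are $n\ge2$ stations with independent Poisson event streams of rates $\lambda_i>0$. The robot visits them in the order $1,\dots,n,1,\dots$ and observes nothing while traveling. Travel takes time $D>0$ per cycle.

A *policy* fixes each finite observation time $t_{i,k}\ge0$ no later than its arrival at station $i$ in cycle $k$. It may use past observations and a random seed. The filtration contains both, so the length of a visit is known when the visit begins.

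At time $t$, let $u_i(t)$ be the total listening time at station $i$ and $N_i(t)$ the number of events recorded there. We use the standard representation $N_i(t)=\Pi_i(u_i(t))$, where the $\Pi_i$ are independent Poisson processes of rates $\lambda_i$, independent of the seed. Let $K(t)$ be the index of the current cycle. The total travel time $V(t)$ satisfies $D(K-1)\le V\le DK$.

The value of the record is $Z(t)=\min_iN_i(t)$. This is the product of the two objectives of [1], the total count and the balance ratio, evaluated on the recorded counts. Taking expectations before the minimum would reward a robot that stays forever at one randomly chosen station. Define

$$H=\sum_i\frac1{\lambda_i},\qquad p_i=\frac1{H\lambda_i},\qquad S=\sum_i\frac{N_i}{\lambda_i},\qquad X=S-HZ=H\sum_ip_i(N_i-Z).$$

Collecting one event at every station takes expected listening time $H$. Since $S-\sum_iu_i$ is a martingale, the *regret* at a bounded stopping time $\tau$ splits into travel and surplus:

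$$r(\tau):=\mathbb E[\tau-HZ(\tau)]=\mathbb E[V(\tau)+X(\tau)]. \tag{2}$$

**Problem 1 (Surveillance with an unknown recall time).** Find one policy, independent of $T$, that minimizes the growth of

$$R_{\rm obl}(T)=\sup_{t\le T}r(t)\qquad\text{or}\qquad R_{\rm ada}(T)=\sup_{\tau\le T}r(\tau).$$

The first supremum is over deterministic times (*oblivious recall*). The second is over stopping times (*adaptive recall*).

For a positive probability vector $q$, put

$$G(q)=1-\sum_iq_i^2,\qquad A(q)=\min\Big\{\sum_iq_i(1-s_i)^2:\ s_i\ge0,\ \sum_is_i=1\Big\}.$$

Throughout, $(R,\Gamma)$ is either $(R_{\rm ada},G)$ or $(R_{\rm obl},A)$. An omitted argument of $G$, $A$ or $\Gamma$ is $p$. Asymptotic statements hold for a fixed instance and fixed priors.

## 3 Methods

### 3.1 Staggering the Stations

Our algorithm keeps the stations' counts deliberately offset. For adaptive recall, set $s(q)=q$. For oblivious recall, let $s(q)$ be the minimizer defining $A(q)$. Explicitly,

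$$s_i(q)=(1-\nu/q_i)_+,$$

with $\nu>0$ chosen so that these numbers sum to one. By strong convexity, this minimizer is locally Lipschitz in $q$. In both cases $\Gamma$ is locally Lipschitz and $\Gamma(q)\ge\frac12\min_iq_i$.

The offset of station $i$ is $\sigma_i(q)=\sum_{j<i}s_j(q)$. Its target for cumulative listening time is

$$F_i(x;q)=q_i\,g_q\big(x+\sigma_i(q)\big),\qquad g_q=\frac{D}{\Gamma(q)}f,\qquad f(x)=x^2\Big(1+\frac1{\log(x+e)}\Big).$$

The function $f$ is increasing, with $f'(x)\sim2x$ and $f''(x)\to2$.

### 3.2 Algorithm for Monitoring Under Unknown Recall

As in [1], we maintain a $\mathrm{Gamma}(\alpha_i,\beta_i)$ posterior for each rate, starting from arbitrary $\alpha_{i,0},\beta_{i,0}>0$.

> **Algorithm 1: Staggered monitoring**
>
> Draw $U$ uniformly from $[0,1)$. For $k=1,2,\dots$:
> 1. Let $\hat p_k$ be the probability vector proportional to $(\beta_i/\alpha_i)_i$.
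> 2. For every $i$, set $t_{i,k}=\max\{1,\ F_i(k+U;\hat p_k)-u_i\}$.
> 3. Execute the cycle. Add the new counts to $\alpha_i$, and add $t_{i,k}$ to $\beta_i$ and $u_i$.

The random phase $U$ is needed only for oblivious recall.

## 4 Analysis

We first bound the regret in a time window by the number of cycles it contains. These bounds lead to a differential inequality, which gives the lower bound in (1). We then analyze a noiseless cycle and show that Algorithm 1 tracks it. Finally, we treat the uncertainty constraint.

### 4.1 Lower Bounds

For a window $[a,b]$, write

$$\ell=b-a,\qquad m=K(b)-K(a)+2,\qquad M=\mathbb Em.$$

The visits to any station, including those of length zero, meet the window in fewer than $m$ intervals and leave at most $m$ *gaps*.

**Lemma 1 (Window bound for adaptive recall).** *Every policy satisfies*

$$R_{\rm ada}(b)\ge\mathbb EV(a)+\frac{G\ell}{2M}.$$

*Proof.* Fix $t\in[a,b]$. If a visit is in progress at $t$, let $t^\circ$ be the later of $a$ and the start of that visit. Otherwise let $t^\circ=t$.

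Set $\tau_{i,t}=t^\circ$ if the robot is listening at station $i$ at time $t$. Otherwise let $\tau_{i,t}$ be its next arrival at $i$, capped at $b$. Visit lengths are known on arrival, so $t^\circ$ and $\tau_{i,t}$ are stopping times.

Since $N_i(\tau_{i,t})=N_i(t^\circ)$ and $\mathbb E[t^\circ-S(t^\circ)]=\mathbb EV(t^\circ)\ge\mathbb EV(a)$,

$$R_{\rm ada}(b)\ge\sum_ip_i\,\mathbb E\big[\tau_{i,t}-HN_i(\tau_{i,t})\big]\ge\mathbb EV(a)+\sum_ip_i\,\mathbb E[\tau_{i,t}-t^\circ]. \tag{3}$$

Let $\ell_i=u_i(b)-u_i(a)$. On the gaps of station $i$, write $\tau_{i,t}-t^\circ=(\tau_{i,t}-t)+(t-t^\circ)$. The first term is the distance to the right end of the gap. By Cauchy–Schwarz, its integral is at least $(\ell-\ell_i)^2/(2m)$.

During visits to station $j$, the second term is the distance to the left end of the visit within the window. Its integral is at least $\ell_j^2/(2m)$, and it is counted for every $i\ne j$. Hence

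$$\int_a^b\sum_ip_i(\tau_{i,t}-t^\circ)\,dt\ge\frac1{2m}\sum_i\big[p_i(\ell-\ell_i)^2+(1-p_i)\ell_i^2\big]=\frac{G\ell^2+\sum_i(\ell_i-p_i\ell)^2}{2m}.$$

Average (3) over $t$ and use $\mathbb E[1/m]\ge1/M$. ∎

**Lemma 2 (Window bound for oblivious recall).** *Write $R=R_{\rm obl}(b)$. For every policy and every $B>0$,*

$$R\ge\mathbb EV(a)+\frac{A\,(\ell-R-\ell R/B)_+^2}{2M\ell}-\frac{B^2}{2\ell}-\frac{H^2\max_i\lambda_i}{2}.$$

*Proof.* Let $a'$ be the first time in $[a,b]$ at which $X\le B$, or $b$ if there is none. By (2), $\mathbb EX(t)\le R$ on the window, so $\mathbb E(a'-a)\le\ell R/B$. Put $Y=H(Z(b)-Z(a'))$. Optional stopping gives

$$\mathbb EY\ge\mathbb E[S(b)-S(a')]-\mathbb EX(b)\ge\mathbb E(b-a')-\mathbb E[V(b)+X(b)]\ge\ell-\frac{\ell R}B-R. \tag{4}$$

In the sums below, $t$ ranges over event times in $(a',b]$, and $\Delta$ denotes a jump. The compensator of $S$ is the total listening time, so

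$$\mathbb E\int_a^bX\,dt\ge\mathbb E\sum_tX(t-)\,\Delta S(t). \tag{5}$$

We have $\Delta S=\Delta X+H\Delta Z$ and $|\Delta X|\le H$. Using $2X(t-)\Delta X=\Delta(X^2)-(\Delta X)^2$, the right side of (5) is at least

$$\mathbb E\sum_tHX(t-)\,\Delta Z(t)-\frac{B^2}2-\frac{H^2\ell\max_i\lambda_i}2. \tag{6}$$

Let $J=Y/H$ be the number of jumps of $Z$, and let $J_i$ count those caused by an event at station $i$. Just before each of the other $J-J_i$ jumps, $N_i-Z$ is a positive integer. Within one gap of station $i$ these integers are distinct, because $N_i$ is constant there. A gap containing $h$ jumps therefore contributes at least $h^2/2$ to their sum. There are at most $m$ gaps and $\sum_iJ_i=J$, so

$$\sum_tHX(t-)\,\Delta Z(t)\ge\frac{H^2}{2m}\sum_ip_i(J-J_i)^2\ge\frac{AY^2}{2m}.$$

Finally, $\mathbb E[Y^2/m]\ge(\mathbb EY)^2/M$ and $\ell R\ge\ell\,\mathbb EV(a)+\mathbb E\int_a^bX\,dt$. Combining these with (4)–(6) proves the lemma. ∎

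**Lemma 3 (Critical differential inequality).** *Let $c>1$. There is no locally Lipschitz function $\kappa\ge0$ such that, for almost every large $t$, $\kappa'(t)>0$ and*

$$D\kappa(t)+\frac{\Gamma}{2\kappa'(t)}\le\sqrt{D\Gamma t}\,\Big(2-\frac c{\log^2t}\Big).$$

*Proof.* Put $x=\log t$, $\eta=c/x^2$, and $\kappa(t)=\sqrt{\Gamma t/D}\,(1-v(x))$. The hypotheses become

$$v\le1,\qquad 0<\frac1{1-v-2v'}\le1+v-\eta.$$

Thus $v>-1$ and

$$-2v'\ge\frac{v^2+\eta(1-v)}{1+v-\eta}\ge\frac{v^2}2.$$

So $v$ is bounded and nonincreasing, and its limit must be zero. In particular $v\ge0$.

Choose $\theta\in(0,1)$ with $\theta^2c>1$. For large $x$ we have $-2v'\ge\theta(v^2+\eta)$. The function $y=xv$ then satisfies

$$xy'\le y-\frac\theta2(y^2+c)\le\frac{1-\theta^2c}{2\theta}<0.$$

Hence $y\to-\infty$, contradicting $v\ge0$. ∎

**Theorem 1 (Cost of an unknown recall time).** *Let $c>1$. Every policy, even one that knows the rates, has arbitrarily large $T$ with*

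$$R(T)>\sqrt{D\Gamma T}\,\Big(2-\frac c{\log^2T}\Big).$$

*Proof.* Suppose not. Define windows by $a_0=1$ and $a_{j+1}=a_j+\ell_j$, where $\ell_j=a_j^{7/8}$. Then $j=O(a_j^{1/8})$. Let $M_j$ be the value of $M$ for window $j$.

Apply Lemma 1, or Lemma 2 with $B=a_j^{5/8}$. Since $R(a_{j+1})=O(\sqrt{a_j})$, either lemma gives

$$D\,\mathbb EK(a_j)+\big(1-O(a_j^{-1/8})\big)\frac{\Gamma\ell_j}{2M_j}\le R(a_{j+1})+O(a_j^{3/8}).$$

In particular $\ell_j/M_j=O(\sqrt{a_j})$, so the factor in parentheses can be absorbed into the error term.

Let $\kappa(a_0)=0$, and let $\kappa$ increase linearly by $\min\{M_j,a_j^{7/16}\}$ across window $j$. Inside that window,

$$\kappa(t)\le\mathbb EK(a_j)+2j+a_j^{7/16},\qquad\frac1{\kappa'(t)}\le\frac{\ell_j}{M_j}+a_j^{7/16}.$$

The assumed upper bound on $R$ changes by $O(a_j^{3/8})$ across the window. Therefore

$$D\kappa(t)+\frac\Gamma{2\kappa'(t)}\le\sqrt{D\Gamma t}\,\Big(2-\frac c{\log^2t}\Big)+O(t^{7/16}).$$

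This contradicts Lemma 3, applied with any constant in $(1,c)$. ∎

### 4.2 Optimality of Algorithm 1

Consider the following noiseless cycle $w(\phi)$, $0\le\phi\le1$, for a positive probability vector $q$. Initially $w_i=\sigma_i(q)$. For $i=1,\dots,n$ in turn, coordinate $i$ increases by one at speed $1/q_i$. Then $\sum_iq_iw_i(\phi)=\bar\sigma+\phi$, where $\bar\sigma=\sum_iq_i\sigma_i$. The surplus is

$$\xi_q(\phi)=\sum_iq_iw_i(\phi)-\min_iw_i(\phi).$$

It extends to a function of period one with Lipschitz constant at most $1/\min_iq_i$.

**Lemma 4 (Surplus of a noiseless cycle).** *For the adaptive offsets, $\max\xi_q=G(q)/2$. For the oblivious offsets, $\int_0^1\xi_q=A(q)/2$.*

*Proof.* Let $z=\min_iw_i$ and $\sigma_{n+1}=1$. During turn $i$, $z$ rises from $\sigma_i$ to $\sigma_{i+1}$, and it equals $w_i$ while rising.

If $s=q$, turn $i$ begins at $\phi=\sigma_i$. At that moment $\xi_q=\bar\sigma=\sum_{j<i}q_iq_j=G(q)/2$, where the sum runs over all pairs. Since $\xi_q$ is convex during each turn, this is its maximum.

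For any $s$, we have $d\phi=d\xi_q+dz$, and $\int\xi_q\,d\xi_q=0$ over a period. Hence

$$\int_0^1\xi_q\,d\phi=\sum_iq_i\left[\int_0^{\sigma_i}(\sigma_i-z)\,dz+\int_{\sigma_{i+1}}^1(1+\sigma_i-z)\,dz\right]=\frac12\sum_iq_i(1-s_i)^2.\qquad∎$$

Fix a large $T$. The notation $\tilde O$ hides constants and powers of $\log T$, uniformly in $U$. Let $\mathcal E$ be the event that

$$|\Pi_i(v)-\Pi_i(u)-\lambda_i(v-u)|\le(1+\sqrt{v-u})\log^2T$$

for all $i$ and all $0\le u\le v\le T$. Bernstein's inequality at integer endpoints, a union bound, and monotonicity give $\mathbb P(\mathcal E^c)\le T^{-4}$.

The rate estimate after listening time $u$ is $\hat\lambda_i(u)=(\alpha_{i,0}+\Pi_i(u))/(\beta_{i,0}+u)$. On $\mathcal E$, for $u\le T$,

$$\hat\lambda_i(u)=\lambda_i+O\Big(\frac{\log^2T}{\sqrt{1+u}}\Big),\qquad\frac1{\hat\lambda_i(u)}=\tilde O(1). \tag{7}$$

The second bound follows from the first when $u\ge\log^5T$, and from $\alpha_{i,0}>0$ otherwise. If also $u\ge T^{1/8}$, $v\le T$ and $|v-u|=\tilde O(\sqrt u)$, then the definition of $\mathcal E$ and (7) give

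$$\Pi_i(v)=v\hat\lambda_i(u)+\tilde O(u^{1/4}),\qquad\hat\lambda_i(v)=\hat\lambda_i(u)+\tilde O(u^{-3/4}). \tag{8}$$

Let $u_{i,k}$ be the listening time planned at station $i$ through cycle $k$, and let $\hat F_{i,k}=F_i(k+U;\hat p_k)$.

**Lemma 5 (Tracking of the targets).** *On $\mathcal E$, every cycle $k$ begun by time $T$ has $u_{i,k}=\tilde O(k^2)$. If $k\ge3T^{1/8}$, then*

$$u_{i,k}=\hat F_{i,k}=p_ig_p(k)+\tilde O(k).$$

*Proof.* We consider only cycles begun by $T$. With $\hat F_{i,0}=0$, the update rule gives

$$u_{i,k}=\max_{0\le j\le k}\,(\hat F_{i,j}+k-j). \tag{9}$$

By (7) and $\Gamma(q)\ge\frac12\min_iq_i$, we have $\hat F_{i,j}=\tilde O(j^2)$. This proves the first claim.

For $j>T^{1/16}$, the bound $u_{i,j-1}\ge j-1$ gives $\hat p_j=p+o(1)$, so $u_{i,j}\ge\hat F_{i,j}=\Omega(j^2)$. For $j>T^{1/16}+1$, (7) then gives $\hat p_j=p+\tilde O(1/j)$, and hence $\hat F_{i,j}=p_ig_p(j)+\tilde O(j)$. All earlier targets are $\tilde O(T^{1/8})$. By (9),

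$$u_{i,k}=p_ig_p(k)+\tilde O(k)\qquad\text{for }k\ge T^{1/8}.$$

For $j\ge T^{1/8}+1$, the observation times are therefore $\tilde O(j)$, and (8) yields $\hat p_{j+1}-\hat p_j=\tilde O(j^{-3/2})$. Consequently

$$\hat F_{i,j+1}-\hat F_{i,j}\ge\Omega(j)-\tilde O(\sqrt j)\ge1.$$

Among these indices, the maximum in (9) is attained at $j=k$. If $k\ge3T^{1/8}$, the remaining indices contribute at most $p_ig_p(k/2)+\tilde O(k)<\hat F_{i,k}$. ∎

**Theorem 2 (Optimality without knowledge of the rates).** *For every rate vector, Algorithm 1 satisfies*

$$R(T)\le\sqrt{D\Gamma T}\,\Big(2-\frac1{\log^2T}+O\Big(\frac1{\log^3T}\Big)\Big).$$

*Together with Theorem 1, this proves (1).*

*Proof.* We bound $V+X$ in (2). Its maximum over $[0,T]$ is at most $T+\sum_i\Pi_i(T)/\lambda_i$, so $\mathcal E^c$ contributes $o(1)$ by Cauchy–Schwarz. On $\mathcal E$, its maximum over $[0,T^{1/3}]$ is $O(T^{1/3})$.

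Now work on $\mathcal E$, fix $t\in[T^{1/3},T]$, and put $k=K(t)$. Lemma 5 gives $t=\tilde O(k^2)$, so $k-2\ge3T^{1/8}$. It then gives $t=g_p(k)+\tilde O(k)$. Thus $u_{i,k-2}$, $u_{i,k-1}$ and $u_i(t)$ all equal $p_it+\tilde O(\sqrt t)$.

*Freezing the estimates.* Define

$$\tilde\lambda_i=\hat\lambda_i(p_it),\qquad\tilde H=\sum_i1/\tilde\lambda_i,\qquad q_i=1/(\tilde H\tilde\lambda_i).$$

These quantities depend on $t$ and the streams, but not on $U$. By (7) and (8), $q=p+\tilde O(t^{-1/2})$, both $\hat p_{k-1}$ and $\hat p_k$ equal $q+\tilde O(t^{-3/4})$, and

$$\tilde HN_i(t)=u_i(t)/q_i+\tilde O(t^{1/4}). \tag{10}$$

Let $x=k-1+U$ and $L=g_q'(x)=\Theta(\sqrt t)$. By Lemma 5 and the boundedness of $f''$, cycle $k$ moves $u_i/q_i$ from $g_q(x)+L\sigma_i(q)$ to $g_q(x)+L(\sigma_i(q)+1)$, up to errors $\tilde O(t^{1/4})$. The stations are visited in order, so for some $\phi\in[0,1]$ and all $i$,

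$$u_i(t)/q_i=g_q(x)+Lw_i(\phi)+\tilde O(t^{1/4}). \tag{11}$$

Equations (10) and (11) give $\sum_i(N_i-Z)/\tilde\lambda_i=L\xi_q(\phi)+\tilde O(t^{1/4})$. In particular $N_i-Z=O(\sqrt t)$, so replacing $\tilde\lambda_i$ by $\lambda_i$ costs $\tilde O(1)$. Hence

$$X(t)=L\xi_q(\phi)+\tilde O(t^{1/4}).$$

*Locating the phase.* Let $\chi$ solve $g_q(\chi)+D\chi=t$. It does not depend on $U$. Sum (11) with weights $q_i$ and add $V(t)=Dx+O(1)$ to obtain

$$t=g_q(x+\bar\sigma+\phi)+D(x+\bar\sigma+\phi)+\tilde O(t^{1/4}).$$

Thus $x+\bar\sigma+\phi=\chi+\tilde O(t^{-1/4})$. Since $\xi_q$ is periodic and Lipschitz,

$$V(t)+X(t)=D\left(\chi+f'(\chi)\,\frac{\xi_q(\chi-\bar\sigma-U)}{\Gamma(q)}\right)+\tilde O(t^{1/4}). \tag{12}$$

*Evaluating the bound.* For adaptive recall, Lemma 4 bounds the fraction in (12) by $1/2$, simultaneously for all $t$. For oblivious recall, condition on the streams. This fixes $\mathcal E$, $q$ and $\chi$, and leaves $U$ uniform. By Lemma 4, the fraction then has conditional mean $1/2$.

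Let $y$ solve $g_p(y)=t$, and put $\Phi(t)=D(y+f'(y)/2)$. Since $q=p+\tilde O(t^{-1/2})$, we have $\chi=y+\tilde O(1)$. The function $\Phi$ is eventually increasing, so in both cases $R(T)\le\Phi(T)+O(T^{1/3})$.

With $l=\log(y+e)=\frac12\log t+O(1)$,

$$\frac{\Phi(t)}{\sqrt{D\Gamma t}}=\frac{2+l^{-1}-\frac12l^{-2}+O(1/y)}{\sqrt{1+l^{-1}}}=2-\frac1{4l^2}+O(l^{-3}).\qquad∎$$

**Remark (Known recall time).** Both terms in (1) are due to the unknown recall time. A robot told $T$ can use three cycles, bringing $u_i$ successively to $T^{2/3}$, $(\hat p_2)_i(T-T^{3/4})$ and $(\hat p_3)_i(T-3D)$. On $\mathcal E$, the last observation times are $p_iT^{3/4}+\tilde O(T^{2/3})>0$, and the final counts differ by $\tilde O(T^{3/8})$. Hence $r(T)=\tilde O(T^{3/8})$.

### 4.3 The Cost of the Uncertainty Constraint

Fix $\delta,\epsilon\in(0,1)$. The uncertainty constraint of [1] requires every visit to reduce the posterior variance $\alpha_i/\beta_i^2$ to at most $\delta$ times its previous value. This must happen with posterior predictive probability greater than $1-\epsilon$, given the chosen observation time.

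For $\rho>1$, let $c(\rho,p)$ be the unique solution $c\in(0,1)$ of

$$\prod_{i=1}^n\big(1+c(\rho-1)p_i\big)=\rho. \tag{13}$$

It exists because the left side increases from $1$ at $c=0$ to more than $\rho$ at $c=1$.

**Theorem 3 (Efficiency under the uncertainty constraint).** *Let $\rho=1/\delta$. Every policy satisfying the constraint has $R_{\rm obl}(T)=\Omega(T)$ and*

$$\liminf_{t\to\infty}\frac{HZ(t)}t\le c(\rho,p)\qquad\text{almost surely}.$$

*The constant is sharp. For every $\rho'>\rho$, some policy that satisfies the constraint and does not know the rates has limit inferior $c(\rho',p)$ almost surely.*

*Proof.* Suppose a visit multiplies $\beta$ by $\theta$ and records $N$ events. The predictive mean and variance of $N$ are $\alpha(\theta-1)$ and $\alpha\theta(\theta-1)$. Hence $Q=(\alpha+N)/(\alpha\theta)$ has mean one and variance at most $1/\alpha$. The constraint reads $\mathbb P(Q\le\theta/\rho)>1-\epsilon$. By $Q\ge1/\theta$ and Chebyshev's inequality, it implies

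$$\theta\ge\sqrt\rho,\qquad\theta\ge\rho\big(1-((1-\epsilon)\alpha)^{-1/2}\big), \tag{14}$$

and it is implied by

$$\theta\ge\rho\big(1+2(\epsilon\alpha)^{-1/2}\big). \tag{15}$$

*Linear regret.* By (14), $\sum_i\beta_i$ grows by a factor of at least $\sqrt\rho$ per cycle. Thus $K(t)=O(\log t)$, and the total listening time is $W(t)=t-O(\log t)$. It follows that $M=O(1)$ for the window $[T/2,T]$. If $R=R_{\rm obl}(T)=o(T)$ along some sequence, Lemma 2 with $B=\sqrt{(R+1)T}$ gives $R=\Omega(T)$ along that sequence, a contradiction.

*Upper bound.* Almost surely, $\alpha_i\to\infty$ and $N_i\sim\lambda_iu_i$. Therefore

$$\frac{HZ(t)}t=\min_i\frac{u_i(t)}{p_iW(t)}+o(1).$$

Suppose the limit inferior exceeds some $c\in(0,1)$. From some cycle $k_0$ on, $cp_iW\le u_i\le W$. A visit that increases $\log u_i$ by $y$ then increases $\log W$ by at least

$$\psi_i(y)=\log\big(1+cp_i(e^y-1)\big).$$

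This function is convex, 1-Lipschitz, and zero at zero.

Let $\gamma_k$ be the average increase of $\log W$ over cycles $k_0,\dots,k$. The average increase of each $\log u_i$ is $\gamma_k+o(1)$, so (14) gives $\liminf\gamma_k\ge\log\rho$. Jensen's inequality gives $\sum_i\psi_i(\gamma_k)\le\gamma_k+o(1)$. Since $\psi_i(y)/y$ is nondecreasing, $\sum_i\psi_i(\log\rho)\le\log\rho$. This says that $c\le c(\rho,p)$.

*Sharpness.* Put $c'(q)=c(\rho',q)$ and $P_i(q)=\prod_{j<i}\big(1+c'(q)(\rho'-1)q_j\big)$. In cycle $k$, use the shortest observation time that satisfies (15) and brings $u_i$ to at least the target

$$q_i\,c'(q)P_i(q)\,(\rho')^k,\qquad q=\hat p_k.$$

Almost surely $\hat p_k\to p$. The ratio of successive targets tends to $\rho'$, while the growth forced by (15) tends to $\rho<\rho'$. Hence the targets are eventually met exactly.

At $q=p$, we have $P_1=1$, $P_{n+1}=\rho'$ and $P_{i+1}-P_i=(\rho'-1)p_ic'P_i$. Telescoping shows that, on arrival at station $i$ in cycle $k+1$,

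$$W\sim P_i(\rho')^k,\qquad\min_ju_j/p_j\sim c'P_i(\rho')^k.$$

The function $\min_ju_j/p_j-c'W$ is concave during a visit and constant during travel. The limit inferior is therefore $c'$, which tends to $c(\rho,p)$ as $\rho'\downarrow\rho$. ∎

## 5 Results

We evaluate the formulas in three settings. The values are asymptotic and are not the output of simulations.

**Two stations.** Here $G=2p_1p_2$ and $A=p_1p_2$. Allowing the recall to react to the robot multiplies the optimal leading constant by $\sqrt2$, whatever the rates.

**Equal rates.** Here

$$G=1-\frac1n,\qquad A=\Big(1-\frac1n\Big)^2,\qquad c(\rho,p)=\frac{n(\rho^{1/n}-1)}{\rho-1}.$$

A noiseless cycle that begins and ends in perfect balance has peak surplus $1-1/n$. Staggering halves this peak without additional travel.

**Yellow backpack scenario.** The scenario of [1] has rates $23.3$, $20.3$ and $18.5$ per minute, and $D=17$ minutes. In the Poisson model, $G\approx0.664$ and $A\approx0.440$. The leading regrets are about $6.7\sqrt T$ and $5.5\sqrt T$, with all times in minutes. For the value $\delta=(1+e^{-3/17})^{-1}$ suggested there, (13) gives $c\approx0.81$. Every policy obeying that constraint therefore loses at least about 19% of the ideal record at arbitrarily late times.

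## 6 Conclusion

We determined the first two terms of the optimal regret for balanced cyclic surveillance under an unknown recall time. Both are attained, without knowledge of the rates, by staggering the stations and lengthening the cycles almost linearly. Contracting the posterior variances by a fixed factor in each cycle instead forces geometric growth and a constant fractional loss. Our results assume a fixed cyclic route. We do not determine the constants for a robot that may visit some stations more often than others.
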